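# A Short Convergence Proof for Multicast Pricing on Low-Cost Trees with Exponential or Uniform Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one short proof of the two convergence theorems of Mehta, Shenker and Vazirani on multicast pricing. They state that optimizing one price at a time finds the profit-maximizing prices for $n$ independent users, to within $\epsilon$, in time $poly(n,\log\frac1\epsilon)$ in two cases. In the first, utilities are exponential with a fixed parameter $\lambda$, all edges have the same cost, and every path from the root costs less than $1/\lambda$. In the second, utilities are uniform on $[0,1]$ and every path from the root costs at most a constant less than 1. A random thinning of the set of buyers reduces both theorems to an inequality about a single user, which takes one line to check for each distribution.

## 1 Introduction

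We consider a provider who sits at the root of a multicast tree and makes a take-it-or-leave-it offer to the user at every other node. He knows the distribution of the users' utilities, but not their values. He collects the prices that are accepted and pays for the edges needed to reach the buyers, and he wants the expected difference to be as large as possible.

Multicast pricing was studied as a cost sharing problem in [FPS01] and as a competitive auction problem in [FGHK02]. The stochastic version above is due to Mehta, Shenker and Vazirani [MSV]. They proposed to reoptimize the prices one at a time, and gave two theorems on the convergence of this process, each with its own proof sketch. For exponential utilities (their Theorem 4) they confine the prices to a box, assert a bound on the norm of the Jacobian there, and invoke a contraction theorem. For uniform utilities (their Theorem 5) they expand the update equations around the optimum and use a scaling property of the resulting multilinear polynomials. We know of no other proof. Our numbering and comparisons refer to [MSV]; we have not been able to consult the journal version [MSV06].

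**Results:** We prove both theorems, under their original hypotheses and from any starting prices, by one argument. The observation behind it is that on a tree, the saving that a user gets from sharing edges with other buyers is supplied entirely by *one* of them. So if every acceptance probability is correct up to a relative error $\delta$, then so is every expected saving. It remains only to check that the best price for a single user shrinks this relative error. The argument needs no Jacobian, invariant box, contraction theorem or polynomial expansion, and it applies directly to updates made in place.

The ingredients have precedents. The algorithm and Lemma 1 are from [MSV], and we reprove the lemma. Lemma 2 is a special case of the sampling inequality for submodular functions [FMV11]. Comparing an iterate with multiples of a fixed point is a classical method for monotone concave operators [Kra64, Tho63], known in networking through [Yat95]. Piotrowski and Cavalcante [PC21] use it to obtain geometric rates for positive concave maps, although the maps here need not be concave. The sketch in [MSV] for uniform utilities is also a scaling argument, and is the closest relative of ours. What we add is that scaling *acceptance probabilities* settles both distributions together.

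Section 2 describes the problem and the iterations. Section 3 reduces convergence to a single user inequality, and Section 4 checks it for the two distributions. The appendix, which neither theorem uses, improves the rate in the exponential case.

## 2 The Pricing Problem and the Iterations

The users $1,\dots,n$ are the non-root nodes of a rooted tree with edge costs $c_e\ge0$. Let $P_i$ be the set of edges on the path from the root to $i$, let $d_i=c(P_i)$ be its cost, and let $C=\max_i d_i$.

User $i$ is offered a price $p_i\in[0,\infty]$ and accepts it with probability $a(p_i)$, independently of the others. If $A$ is the set of users who accept, the profit is $\sum_{i\in A}p_i-c\big(\bigcup_{i\in A}P_i\big)$. A price vector is *optimum* if it maximizes the expected profit.

A lone user who costs $x\ge 0$ to serve yields expected profit $a(p)(p-x)$ at price $p$. For our two distributions this has a unique maximizer $\Psi(x)$:

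$$
\begin{array}{lll}
\text{exponential:} & a(p)=\exp(-\lambda p), & \Psi(x)=x+1/\lambda;\\[2pt]
\text{uniform:} & a(p)=\max\{0,1-p\}, & \Psi(x)=(1+x)/2\quad\text{for } x<1.
\end{array}
$$

We consider only these two cases, and in the uniform case we assume throughout that $C<1$. As in [MSV], arithmetic operations and evaluations of $a$ take unit time.

**Definition 1** *The* saving $\sigma_i(A)$ *is the cost of those edges of $P_i$ that lie on some $P_j$ with $j\in A\setminus\{i\}$. Its expectation at prices $\mathbf p$ is $s_i(\mathbf p)$.*

The sets $P_i\cap P_j$ are initial segments of $P_i$, so their union is the longest of them. Thus, with an empty maximum read as 0,

$$\sigma_i(A)=\max_{j\in A\setminus\{i\}}c(P_i\cap P_j).\tag{1}$$

In particular $0\le s_i(\mathbf p)\le w_i\le d_i$, where $w_i=\max_{j\ne i}c(P_i\cap P_j)$. Taking the expectation edge by edge gives

$$s_i(\mathbf p)=\sum_{e\in P_i}c_e\Big(1-\prod_{j\ne i:\ e\in P_j}\big(1-a(p_j)\big)\Big).\tag{2}$$

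**Lemma 1** *With the other prices held fixed, the unique best price for user $i$ is $\Psi(d_i-s_i(\mathbf p))$, and it can be computed in $O(n)$ time. An optimum price vector exists, and every optimum $\mathbf p^*$ satisfies*

$$p_i^*=\Psi(d_i-s_i(\mathbf p^*)),\qquad i=1,\dots,n.\tag{3}$$

**Proof:** Serving $i$ along with the other buyers costs an extra $d_i-\sigma_i(A)$, which is independent of whether $i$ accepts. So the expected profit is $a(p_i)\big(p_i-d_i+s_i(\mathbf p)\big)$ plus the expected profit without $i$. Neither the latter nor $s_i(\mathbf p)$ depends on $p_i$, which gives the best price. One pass from the leaves to the root computes all the products in (2).

The expected profit is a polynomial in the quantities $a(p_j)$ and $p_ja(p_j)$, which tend to 0 as $p_j\to\infty$. It is therefore continuous on the compact set $[0,\infty]^n$ and has a maximum. At a maximum every price is best given the others, which is (3). $\square$

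The algorithm of [MSV] repeats the following *round*, which takes $O(n^2)$ time.

> **SIMPLE-ITERATIONS** (one round):
> for $i=1$ to $n$, set $p_i\leftarrow\Psi(d_i-s_i(\mathbf p))$.

In [MSV] all prices start at infinity, but we allow any start. The *fixed points* are the solutions of (3). An *$\epsilon$-approximation* of $\mathbf p^*$ is a vector $\mathbf p$ with $\|\mathbf p-\mathbf p^*\|_\infty\le\epsilon$.

## 3 A Thinning Method

### 3.1 Thinning the Buyers

**Lemma 2** *Let $0\le t\le1$. If $a(p_j)\ge t\,a(q_j)$ for all $j$, then $s_i(\mathbf p)\ge t\,s_i(\mathbf q)$ for all $i$.*

**Proof:** Draw the set $A$ of buyers at prices $\mathbf q$. Form $A'$ by keeping each member of $A$ independently with probability $t$. Given $A$, a buyer who attains the maximum in (1), if there is one, is kept with probability $t$. Hence $E[\sigma_i(A')]\ge t\,s_i(\mathbf q)$.

The users belong to $A'$ independently, with probabilities $t\,a(q_j)\le a(p_j)$. Since (2) is nondecreasing in these probabilities, $s_i(\mathbf p)\ge E[\sigma_i(A')]$. $\square$

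### 3.2 Reduction to a Single User

For $0\le s\le w_i$, let

$$g_i(s)=a(\Psi(d_i-s)).$$

This is the probability that user $i$ accepts his updated price when his expected saving is $s$. It increases with $s$.

**Definition 2** *For $0\le\delta\le1$, two nonnegative numbers are* $\delta$-close *if the smaller is at least $1-\delta$ times the larger.*

**Lemma 3** *Suppose that there is a $\rho\in[0,1)$ such that*

$$g_i\big((1-\delta)s\big)\ge(1-\rho\delta)\,g_i(s)\qquad\text{for all } i,\ \ s\in[0,w_i],\ \ \delta\in[0,1].\tag{4}$$

*Then there is exactly one fixed point $\mathbf p^*$, and it is the unique optimum. From any start, the prices after $k\ge1$ rounds satisfy $\|\mathbf p-\mathbf p^*\|_\infty\le C\rho^{k-1}$.*

**Proof:** Let $\mathbf p^*$ be any fixed point. Suppose that just before $p_i$ is updated, $a(p_j)$ and $a(p_j^*)$ are $\delta$-close for all $j$. By Lemma 2, applied in both directions with $t=1-\delta$, the savings $s_i(\mathbf p)$ and $s_i(\mathbf p^*)$ are $\delta$-close. This has two consequences.

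(a) The savings differ by at most $C\delta$. As $\Psi$ has slope at most 1, the new $p_i$ is within $C\delta$ of $p_i^*$.

(b) The new acceptance probability $g_i(s_i(\mathbf p))$ is $\rho\delta$-close to $g_i(s_i(\mathbf p^*))=a(p_i^*)$. This follows from (4), with $s$ the larger of the two savings, because $g_i$ is increasing.

By (b), if the supposition holds at the start of a round, then it holds throughout that round, and at the end it holds with $\rho\delta$ in place of $\delta$. Any two nonnegative numbers are 1-close, so in round $k$ we may take $\delta=\rho^{k-1}$. Now (a) gives the error bound.

The iterates thus converge to every fixed point, so there is at most one. By Lemma 1, an optimum exists and every optimum is a fixed point. $\square$

## 4 Analysis for the two distributions

### 4.1 Exponential Utilities

**Theorem 4** *Let the utilities be independent and exponential with parameter $\lambda$. Suppose that all edges have the same cost and that $C<1/\lambda$. Then the optimum $\mathbf p^*$ is unique, and after $k\ge1$ rounds of* **SIMPLE-ITERATIONS** *from any start,*

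$$\|\mathbf p-\mathbf p^*\|_\infty\le\frac1\lambda\Big(1-\frac1n\Big)^{k-1}.$$

*For fixed $\lambda$, an $\epsilon$-approximation of $\mathbf p^*$ is therefore found in time $poly(n,\log\frac1\epsilon)$.*

**Proof:** Let $D\le n$ be the depth of the tree, so that each edge costs $C/D$. Two different paths from the root share at most $D-1$ edges, so $\lambda w_i\le(1-1/D)\lambda C\le1-1/n$. Here $g_i(s)=\exp(-1-\lambda d_i+\lambda s)$, and for $s\in[0,w_i]$,

$$\frac{g_i((1-\delta)s)}{g_i(s)}=\exp(-\lambda s\delta)\ \ge\ 1-\lambda s\delta\ \ge\ 1-\Big(1-\frac1n\Big)\delta.$$

So Lemma 3 applies with $\rho=1-1/n$. For $\epsilon<1/\lambda$ it suffices to run $1+\lceil n\ln\frac1{\lambda\epsilon}\rceil$ rounds, each taking $O(n^2)$ time. $\square$

### 4.2 Uniform Utilities

The hypothesis in [MSV] is that $S_i(1,\dots,1)\le K<1$ for all $i$, where $S_i(1,\dots,1)$ is the updated price of user $i$ when everyone else is offered the price 1. No other user accepts that price, so $S_i(1,\dots,1)=\min\{1,(1+d_i)/2\}$. The hypothesis is thus the same as $(1+C)/2\le K<1$, and it implies $C<K$.

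**Theorem 5** *Let the utilities be independent and uniform on $[0,1]$. Suppose that the edge costs satisfy $(1+C)/2\le K$ for a constant $K<1$. Then the optimum $\mathbf p^*$ is unique, and after $k\ge1$ rounds of* **SIMPLE-ITERATIONS** *from any start,*

$$\|\mathbf p-\mathbf p^*\|_\infty\le C^k\le K^k.$$

*An $\epsilon$-approximation of $\mathbf p^*$ is therefore found in time $O(n^2\log\frac1\epsilon)$.*

**Proof:** Here $g_i(s)=(1-d_i+s)/2$. The ratio $s/(1-d_i+s)$ increases with $s$ and equals $d_i$ at $s=d_i$. So for $0\le s\le w_i\le d_i$,

$$\frac{g_i((1-\delta)s)}{g_i(s)}=1-\frac{s}{1-d_i+s}\,\delta\ \ge\ 1-d_i\delta\ \ge\ 1-C\delta.$$

So Lemma 3 applies with $\rho=C$. For $\epsilon<1$ it suffices to run $\lceil\log_{1/K}\frac1\epsilon\rceil$ rounds. $\square$

## 5 Discussion

The proof separates the network from the distribution. The network never enlarges a relative error, however many users share an edge (Lemma 2). The best price for a single user reduces that error when costs are small enough (inequality (4)). We make no claim about convergence for unrestricted costs or for other distributions.

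In the exponential case, the rate $1-1/n$ gives the polynomial time bound stated in Theorem 4 of [MSV]. The sketch there also asserts a contraction factor that is constant. For completeness, the appendix proves this additional assertion with the factor $\lambda C/2$. Under the hypotheses of Theorem 4 that factor is below $1/2$, so the running time is in fact $O(n^2\log\frac1\epsilon)$ for fixed $\lambda$.

## A A Constant Rate for Exponential Utilities

Here we follow the derivative method of [MSV], and obtain the required estimate from a standard parity identity.

**Proposition 6** *Let the utilities be independent and exponential with parameter $\lambda$, and let $\mathbf p^*$ be an optimum. Allow any nonnegative edge costs with $\beta=\lambda C/2<1$. Then $\|\mathbf p-\mathbf p^*\|_\infty\le C$ after the first round, and each later round multiplies this distance by at most $\beta$.*

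**Proof:** Every updated price and every $p_i^*$ lies in $[1/\lambda,\,1/\lambda+C]$, which gives the first claim. On this interval $a(p)<1/2$.

Consider one of the products in (2), say $Q=\prod_{j\in T}(1-a(p_j))$, and let $N$ be the number of buyers in $T$. When all prices lie in the interval,

$$\sum_j\Big|\frac{\partial Q}{\partial p_j}\Big|=\lambda\Pr[N=1]\le\lambda\Pr[N\text{ is odd}]=\frac\lambda2\Big(1-\prod_{j\in T}\big(1-2a(p_j)\big)\Big)\le\frac\lambda2.$$

By (2) and the mean value theorem, $|s_i(\mathbf p)-s_i(\mathbf p^*)|\le\beta\|\mathbf p-\mathbf p^*\|_\infty$. The left side is the error of $p_i$ after its update. So the distance never grows during a round after the first, and at the end of that round every coordinate has error at most $\beta$ times the distance at its start. $\square$
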